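# Safe Exploration by Reciprocity: Optimal Sampling Times for Learning Safety Filters of Mechanical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A safety filter based on control barrier functions (CBFs) can be learned online by perturbing a safe input in all $m$ input directions. We determine when this sweep is necessary for mechanical systems with unknown inertia and forces. Because inertia is symmetric, one push along an actuated barrier normal reveals, through the joint accelerations, how every actuator affects the barrier.

We assume inputs in the unit ball, a feasibility margin $\theta$, $L$-Lipschitz variation in time, and measurement errors of order $LT_s$ at sampling time $T_s$. For one barrier, given a fixed input reserve and an accurate initial estimate, the largest sampling time at which the CBF condition can always be maintained is $\Theta(\theta/(L(k+1)))$. Here $k$ counts the actuators whose acceleration is not measured, and $k=m$ if the barrier normal is not actuated. We also determine the optimal sampling time under independent noise, up to a logarithm and on finite horizons.

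For any number of barriers with $k=0$, given one initial input with margin $\theta$ and an input gain of at most $B$, a sampling time of order $\theta^2/(BL)$ suffices. No guarantee that is uniform in the numbers of inputs and barriers can improve this order. If the inverse-inertia mismatch has kernel norm $H$, which need not be known, the filter triggers only $O(H^2/\theta^2)$ times. All lower bounds cover randomized controllers.

## 1 Introduction

A CBF safety filter changes a nominal input as little as possible, subject to an inequality that is affine in the input (Ames et al., 2017). When the dynamics are unknown, this inequality must be learned while it is being enforced. The state keeps moving during exploration, so every additional exploratory input shortens the admissible sampling time. The number of directions that must be explored therefore determines whether online safe learning scales to robots with many joints.

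**Related Work.** Castañeda et al. (2025) and Lederer et al. (2026) retain feasibility of a Gaussian process filter by sampling along one safe direction, which relies on sufficiently large inputs. Capone et al. (2025) allow bounded inputs, but suspend the CBF condition while exploring. Our starting point is the structured exploration of Anonymous (2027). It maintains the condition by applying a safe anchor and $m-1$ orthogonal perturbations, and its variance bound carries a factor $(m+1)^3$. That work treats one barrier, gives no lower bounds, and names the cost of exploring all directions as an open problem. Sweeps also underlie myopic control (Ornik et al., 2020). Other designs avoid exploration by using energy structure or a sign-definite gain (Singletary et al., 2022; Lanza et al., 2026). To our knowledge, they do not guarantee feasibility under input bounds whenever the true system has a margin.

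Several of our tools are known. Reciprocal physical media have been used to compute adjoints (Hermans et al., 2015). The cost of an inaccessible adjoint is recognized in iterative learning control (Aarnoudse & Oomen, 2021) and operator learning (Boullé et al., 2024). Measured accelerations replace drift models in incremental control (Sieberling et al., 2010). We also use the extragradient method (Korpelevich, 1976; Nemirovski, 2004) and the potential argument for online least squares (Cesa-Bianchi et al., 1996). Our lower bounds draw on linear bandits (Shamir, 2015), chain constructions (Nemirovsky, 1992), and rotation-invariance arguments for matrix–vector queries (Braverman et al., 2020; Chewi et al., 2023).

**Contributions.** Under the assumptions of Section 2, we prove the following.

1. For one barrier with a fixed input reserve, we determine the optimal sampling time in terms of the number $k$ of blind actuators. Compared with scalar labels, measuring all joints of a fully actuated robot gains a factor of order $m$. Under independent noise, the gain is the same up to a logarithm.
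2. For arbitrarily many barriers with actuated normals and no blind actuators, we give a filter that never violates a CBF condition. Its sampling time does not depend on the numbers of inputs, states, or barriers, and is order-optimal among such guarantees.
3. The safety of this filter does not depend on its learned model. If the mismatch has finite kernel norm, it triggers finitely often. One additional probe per update certifies that it intervenes no more than the exact filter with margin $\theta$.

Section 2 states the problem, Section 3 the algorithms, and Section 4 the guarantees. Proofs are in Appendix A.

## 2 Problem Formulation

Consider the mechanical system

$$M(t,q)\ddot q+b(t,q,\dot q)=Eu,\qquad u\in\mathcal U=\{u\in\mathbb R^m:\|u\|\le1\},\tag{1}$$

where $q\in\mathbb R^n$ and $E\in\mathbb R^{n\times m}$ selects the actuated coordinates. The symmetric positive definite inertia $M$ and the force $b$ are unknown and locally Lipschitz. We assume that solutions exist for all time. Vector norms are Euclidean, and matrix norms are spectral.

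The state starts in $\mathcal C=\{h_i(q,\dot q)\ge0,\ i=1,\dots,p\}$, where each $h_i$ is continuously differentiable. At the state reached at time $t$, an input $u$ would produce the actuated acceleration and CBF expressions

$$a(t,u)=E^\top\ddot q=f(t)+G(t)u,\qquad c_i(t,u)=\dot h_i+\alpha_i(h_i)=\phi_i(t)+\psi_i(t)^\top u.$$

Here $G=E^\top M^{-1}E$, and the $\alpha_i$ are extended class-$\mathcal K_\infty$ functions. A barrier is *collocated* if $\nabla_{\dot q}h_i=Ev_i$ for a vector $v_i(t)$, its *normal*. We scale barriers so that $\|v_i\|\le1$. Every barrier of a fully actuated robot is collocated. For example, if $d(q)$ is a distance, the second-order barrier $\dot d+\lambda d$ has normal $\nabla d(q)$.

**Lemma 1 (Reciprocity).** *For a collocated barrier, $\psi_i=Gv_i$. Hence, for $\epsilon>0$,*

$$a(t,u+\epsilon v_i)-a(t,u)=\epsilon\psi_i(t),\qquad c_i(t,u+\epsilon v_i)\ge c_i(t,u).$$

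*Proof.* The input enters $c_i$ through $v_i^\top Gu$, and $G$ is symmetric positive definite. ∎

Thus one safe perturbation returns the whole vector $\psi_i$. Simply pushing along $v_i$ cannot replace this information, since the most effective bounded input points along $Gv_i$.

**Assumption 1 (Regularity).** For each fixed $u\in\mathcal U$, the maps $t\mapsto c_i(t,u)$ and $t\mapsto a(t,u)$ are $L$-Lipschitz along every trajectory.

Comparing $u$ with $-u$ shows that $\psi_i$ and $G$ are then also $L$-Lipschitz.

**Assumption 2 (Data Collection).** The input $u_j$ is held on $[t_j,t_{j+1})$, where $t_j=jT_s$. The normals of collocated barriers are known at sampling times. By time $t_{j+1}$, the controller receives each $c_i(t_j,u_j)$ with error at most $\sigma$. It also receives the entries of $a(t_j,u_j)$ for a fixed set of measured actuators, with Euclidean error at most $\sigma$.

We write $\delta=LT_s+\sigma$. If the state is measured exactly, as in Anonymous (2027), finite differences provide these labels with $\sigma=O(T_s)$.

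If all barriers are collocated, the unmeasured actuators are called *blind*. Otherwise, all actuators are called blind. Their number is $k$.

**Assumption 3 (Robust Feasibility).** For known $\theta>0$ and $\epsilon\in[0,1)$, at every time some input with $\|u\|\le1-\epsilon$ satisfies $\min_i c_i(t,u)\ge\theta$.

**Problem Setting:** A controller is any causal, possibly randomized, rule for choosing the $u_j$. It is *violation-free* if $c_i(t,u(t))\ge0$ for all $i$ and $t$, including during exploration. We ask for the largest $T_s$ at which this can be guaranteed. Our controllers satisfy these inequalities strictly. By a first-exit argument, they therefore keep the state in $\mathcal C$, and the assumptions are needed only there.

## 3 Reciprocal Exploration for Safety Filters

### 3.1 One Barrier

Let $p=1$ and $\epsilon>0$, and drop the barrier index. If the barrier is not collocated, set $v=0$. The controller stores an estimate $\hat c(u)=\hat\phi+\hat\psi^\top u$ and a bound $e$ on its uniform error over $\mathcal U$. The nominal input $u_{\rm nom}\in\mathcal U$ may vary arbitrarily.

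**Algorithm 1** (tolerance $\eta\in(0,\theta/4]$, initially $e=\eta/2$). Repeat:

1. While $e+LT_s<\eta$, apply the input in $\mathcal U$ closest to $u_{\rm nom}$ with $\hat c(u)\ge\eta$, and increase $e$ by $LT_s$.
2. Choose an anchor $\bar u$ maximizing $\hat c$ over $\|u\|\le1-\epsilon$, and record the current normal $v$.
3. Apply $\bar u$ and then $\bar u+\epsilon v$. The difference of the measured accelerations, divided by $\epsilon$, gives the non-blind entries of $\hat\psi_{\rm new}$.
4. For each blind actuator $l$, let $s_l\in\{\pm1\}$ satisfy $s_l\hat\psi_l\ge0$. Apply $\bar u$ and then $\bar u+\epsilon s_le_l$, where $e_l$ is the coordinate vector. The difference of the CBF labels, divided by $\epsilon s_l$, gives entry $l$ of $\hat\psi_{\rm new}$.
5. Set $\hat c(u)=y+\hat\psi_{\rm new}^\top(u-\bar u)$, where $y$ is the first CBF label of step 3. Reset $e=\eta/2$.

For a manipulator with measured joints, an exploration consists of the anchor and one perturbation, whatever the number of joints.

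### 3.2 Event-Triggered Learning with Many Barriers

Now let $p$ be arbitrary, $k=0$, and $\|G\|\le B$ for a known $B\ge\theta$. A push that helps one barrier may harm another, and probing each normal would cost $p$ steps. We instead use small probes along adaptively chosen combinations of normals. Set

$$s=\frac{\theta}{16B},\qquad \xi=\frac{\theta}{64},\qquad N=\left\lceil\frac{32B}{\theta}\right\rceil .$$

Time is divided into epochs, each with an anchor $u\in\mathcal U$. An epoch starting at time $t_0$ first applies $u$. It records the resulting CBF labels $y_i$ and the values of $v_i$, $q$, and $u_{\rm nom}$ at $t_0$.

A *probe* with endpoints $w^-,w^+\in\mathcal U$ applies $(1-s)u+sw^-$ and then $(1-s)u+sw^+$. The difference of the measured accelerations, divided by $2s$, is an estimate $g$ of $G(t_0)d$, where $d=(w^+-w^-)/2$. The *forward probe* of $w$ has endpoints $(u,w)$. The *reciprocal probe* of $v$ has endpoints $(-v,v)$.

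The model is $\hat G=\tilde G(q)+\Theta(q)$, with a symmetric nominal model $\tilde G$ and initially $\Theta=0$. A probe *passes* if $r=g-\hat Gd$ satisfies $\|r\|\le4\xi$. Otherwise it *triggers* the update

$$\Theta\leftarrow\Theta+\tfrac12\,\kappa(q,\cdot)\,(rd^\top+dr^\top),\tag{2}$$

where $\kappa$ is any kernel with $\kappa(q,q)\le1$. The model-based filter is

$$\min_{w\in\mathcal U}\|w-u_{\rm nom}\|\quad\text{s.t.}\quad \hat c_i(w):=y_i+v_i^\top\hat G(w-u)\ge\tfrac34\theta\quad\text{for all }i.\tag{3}$$

Let $\mathcal O\subset\mathcal U$ contain the inputs strictly closer to $u_{\rm nom}$ than the solution of (3), with $\mathcal O=\mathcal U$ if (3) is infeasible. On the closure of this convex set, $\min_i\hat c_i\le3\theta/4$. If $\mathcal O\ne\emptyset$, the minimax theorem therefore gives a probability vector $\mu$ such that

$$\textstyle\sum_i\mu_i\hat c_i(w')\le\frac34\theta\qquad\text{for all }w'\in\mathcal O.\tag{4}$$

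A fallback handles persistent model errors. Let $\mathcal V=\operatorname{conv}\{v_i\}$, and let $\chi(v)$ be the least value of $\sum_i\mu_iy_i$ over probability vectors with $\sum_i\mu_iv_i=v$. This function is convex. For $z=(w,v)\in\mathcal Z=\mathcal U\times\mathcal V$, write $\chi(z)=\chi(v)$ and

$$F(z)=\big(-G(t_0)v,\ G(t_0)(w-u)\big).$$

One reciprocal and one forward probe give an estimate $\hat F(z)$. A fallback iteration maps $z$ to $z^+$ by

$$\begin{aligned}z'&=\arg\min_{x\in\mathcal Z}\ \langle\hat F(z),x\rangle+\chi(x)+\tfrac B2\|x-z\|^2,\\ z^+&=\arg\min_{x\in\mathcal Z}\ \langle\hat F(z'),x\rangle+\chi(x)+\tfrac B2\|x-z\|^2.\end{aligned}\tag{5}$$

**Algorithm 2** (one epoch, in *plain* or *audited* mode).

1. Apply $u$ and record the data.
2. Make the following attempt. If a probe triggers, perform (2) and start a new attempt.
   - If (3) has a solution $w$, run its forward probe. If it passes, accept $w$, unless the mode is audited and $\mathcal O\neq\emptyset$.
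   - In that remaining case, or if (3) is infeasible, run the reciprocal probe of $\sum_i\mu_iv_i$. If it passes, accept $w$. We prove that it cannot pass when (3) is infeasible.
3. After $N$ triggers in the epoch, stop the attempts. Run $N$ iterations of (5) from any point of $\mathcal Z$, and accept the average of the first components of the points $z'$.
4. Use the accepted input as the next anchor.

## 4 Theoretical Guarantees

Below, $c_0$ and $C_0$ are positive absolute constants. We have not optimized any constants.

### 4.1 Optimal Sampling Time for One Barrier

**Theorem 1 (One Barrier).** *Let $p=1$ and $\epsilon>0$, and suppose Assumptions 1–3 hold.*

*(a) Suppose the initial estimate has uniform error at most $\eta/2$, and*

$$(k+1)\,\delta\le\epsilon\eta/20 .$$

*Then Algorithm 1 is always feasible and violation-free. In step 1, its constraint admits every input with $c(t_j,u)\ge2\eta$.*

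*(b) Let $m\ge2$ and $\epsilon\le1/2$. Fix the measured actuators and whether the barrier is collocated. If $(k+1)LT_s\ge10^4\,\theta$, then every controller violates the CBF condition with probability at least $1/2$ on some such system. This holds with $\sigma=0$ and an exact initial estimate. In the non-collocated case, it holds even if the full state is observed.*

With $\eta=\theta/4$, fixed $\epsilon\le1/2$, and $\sigma=O(LT_s)$, the optimal sampling time is therefore

$$T_s^*=\Theta\!\left(\frac{\theta}{L(k+1)}\right).$$

For a fully actuated robot with measured joints, $m$ disappears. A single unactuated velocity in the barrier can restore the factor $m$, and no prioritization of directions avoids this in the worst case.

**Theorem 2 (Independent Noise).** *In the setting of Theorem 1, replace the bounded errors by independent $R$-sub-Gaussian noise on every scalar reading, with $R>0$. Define*

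$$k_R=1+k+(m+k^2)R^2/\theta^2 .$$

*(a) Fix a horizon $T$ and $\rho\in(0,1)$, and set $\Lambda=\log(6m(1+16LT/\theta)/\rho)$. Suppose the initial estimate has error at most $\theta/8$ and $k_RLT_s\le c_0\epsilon^3\theta/\Lambda$. Then Algorithm 1 with averaged readings is violation-free on $[0,T]$ with probability at least $1-\rho$.*

*(b) Let $m\ge2$, $\epsilon\le1/2$, and $k_RLT_s\ge C_0\theta$, and let the noise be Gaussian with variance $R^2$. Every controller that sees only the noisy labels, the normal, and an exact initial estimate violates the CBF condition by time $12\theta/L$ with probability at least $1/18$ on some such system.*

When noise dominates, reciprocity reduces the required sampling frequency from quadratic to linear in $m$.

### 4.2 Safety with Any Number of Barriers

**Theorem 3 (Dimension-Free Safety).** *Suppose Assumptions 1–3 hold with $k=0$ and $\|G\|\le B$, where $B\ge\theta$ and $\epsilon=0$ is allowed. Suppose the first anchor satisfies $\min_ic_i(0,u)\ge\theta$, and*

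$$\delta\le\frac{\theta^2}{30000\,B}.\tag{6}$$

*Then Algorithm 2 is well defined and violation-free in both modes, for every kernel and symmetric nominal model.*

Condition (6) contains none of $m$, $n$, and $p$. Its additional factor $\theta/B$ is unavoidable for a guarantee of this kind.

**Theorem 4 (Optimality).** *Let $B/\theta\ge C_0$, $m\ge C_0(B/\theta)^7$, and $LT_s\ge C_0\theta^2/B$. For every controller, there is a fully actuated system on which it violates a CBF condition with probability at least $4/5$. The system has constant inertia and at most $5^m$ known affine barriers. It satisfies all hypotheses of Theorem 3 except (6), with $\sigma=0$ and $\epsilon=1/2$. The controller may observe the full state.*

### 4.3 Sample Complexity and Conservatism

**Theorem 5 (Triggers and Conservatism).** *Suppose the hypotheses of Theorem 3 hold.*

*(a) Suppose $G(t)=\tilde G(q(t))+\Theta^*(q(t))$, where the squared norms of the entries of $\Theta^*$ in the reproducing kernel Hilbert space of $\kappa$ sum to $H^2<\infty$. Then there are at most $512H^2/\theta^2$ triggers over the infinite horizon. Epochs containing a trigger occupy at most $6656H^2/\theta^2$ steps in total.*

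*(b) In audited mode, every input $w$ accepted in step 2 satisfies*

$$\|w-u_{\rm nom}\|\le\min\{\|w'-u_{\rm nom}\|:\ w'\in\mathcal U,\ \min_ic_i(t_0,w')\ge\theta\}.$$

The algorithm never uses $H$ and learns no model of the force $b$. In plain mode, an epoch without a trigger only moves from one filter output to the next, so exploration eventually stops under (a). Audited mode keeps one small reciprocal probe per epoch, which rules out excess conservatism in all input directions at once.

## 5 Conclusion and Open Problems

For mechanical systems, the need to explore all input directions comes from missing collocation or missing measurements. With both available, the plant supplies the products needed to compute a safe input, and we have determined the resulting sampling times.

**Limitations and Open Problems.** The dimension-free statements refer to the Euclidean constants $B$, $L$, $\sigma$, and $H$, which may grow with the size of a particular robot. We assume direct force inputs and neglect computation time. Unknown actuator mixing generally destroys symmetry. The lower bounds concern the CBF condition, whose violation need not cause an exit from $\mathcal C$. Theorem 4 uses many inputs and exponentially many barriers, so the exact rate for a few barriers remains open. We report no experiments.

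## References

L. Aarnoudse and T. Oomen. Model-free learning for massive MIMO systems: Stochastic approximation adjoint iterative learning control. *IEEE Control Systems Letters*, 2021.

A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada. Control barrier function based quadratic programs for safety critical systems. *IEEE Transactions on Automatic Control*, 2017.

Anonymous. Event-triggered structured active exploration with Gaussian process safety filters. Under review at ICLR, 2027.

N. Boullé, D. Halikias, S. E. Otto, and A. Townsend. Operator learning without the adjoint. *Journal of Machine Learning Research*, 2024.

M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

A. Capone, R. Cosner, A. Ames, and S. Hirche. Learning safe control via on-the-fly bandit exploration. *ICML*, 2025.

F. Castañeda, J. J. Choi, W. Jung, B. Zhang, C. J. Tomlin, and K. Sreenath. Recursively feasible probabilistic safe online learning with control barrier functions. *IEEE Open Journal of Control Systems*, 2025.

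N. Cesa-Bianchi, P. M. Long, and M. K. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Transactions on Neural Networks*, 1996.

S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. *FOCS*, 2023.

M. Hermans, M. Burm, T. Van Vaerenbergh, J. Dambre, and P. Bienstman. Trainable hardware for dynamical computing using error backpropagation through physical media. *Nature Communications*, 2015.

G. M. Korpelevich. The extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody*, 1976.

L. Lanza, J. Köhler, D. Dennstädt, T. Berger, and K. Worthmann. A model-free approach to control barrier functions for higher-order systems. arXiv:2606.04790, 2026.

A. Lederer, A. Begzadić, S. Hirche, J. Cortés, and S. Herbert. Safe event-triggered Gaussian process learning for barrier-constrained control. *IEEE Transactions on Automatic Control*, 2026.

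A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM Journal on Optimization*, 2004.

A. S. Nemirovsky. Information-based complexity of linear operator equations. *Journal of Complexity*, 1992.

M. Ornik, S. Carr, A. Israel, and U. Topcu. Control-oriented learning on the fly. *IEEE Transactions on Automatic Control*, 2020.

O. Shamir. On the complexity of bandit linear optimization. *COLT*, 2015.

S. Sieberling, Q. P. Chu, and J. A. Mulder. Robust flight control using incremental nonlinear dynamic inversion and angular acceleration prediction. *Journal of Guidance, Control, and Dynamics*, 2010.

A. Singletary, S. Kolathaya, and A. D. Ames. Safety-critical kinematic control of robotic systems. *IEEE Control Systems Letters*, 2022.

## A Proofs for Theoretical Guarantees

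### A.1 Safety with One Barrier

*Proof of Theorem 1(a).* We show inductively that $e<\eta$ bounds the uniform error of $\hat c$ at the sampling times of steps 1 and 2.

**Filtering.** The input from Assumption 3 has $\hat c\ge\theta-\eta\ge\eta$, so the filter is feasible. The applied input has $c\ge\eta-e-LT_s>0$ throughout its interval. Every input with $c(t_j,u)\ge2\eta$ has $\hat c(u)\ge\eta$. Increasing $e$ by $LT_s$ preserves the error bound.

**Safety of exploration.** Index time so that the exploration starts at $t_0$. The anchor has $\hat c(\bar u)\ge\theta-\eta$, and the perturbations of step 4 do not decrease $\hat c$. All these inputs thus have $c(t_0,\cdot)\ge\theta-2\eta$. By Lemma 1, so does $\bar u+\epsilon v$. They lie in $\mathcal U$. The drift over the exploration is at most $(2k+2)LT_s\le\eta/10$, so $c$ stays positive.

**Accuracy.** Each pair of readings is affected by two measurement errors and one step of drift, in total at most $2\delta$. By Lemma 1, step 3 estimates the non-blind block of $\psi(t_0)$ within $2\delta/\epsilon$. The $j$-th pair of step 4 estimates one entry of $\psi(t_{2j})$ within $2\delta/\epsilon$.

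The vector formed by these entries of $\psi(t_2),\dots,\psi(t_{2k})$ differs from the blind block of $\psi(t_0)$ by

$$\sum_{i=0}^{2k-1}P_i\big(\psi(t_{i+1})-\psi(t_i)\big),\tag{7}$$

where $P_i$ projects onto the coordinates with $2j>i$. Its norm is at most $2k\delta$. Hence

$$\|\hat\psi_{\rm new}-\psi(t_0)\|\le2\delta\sqrt{k+1}/\epsilon+2k\delta .$$

Since $\|u-\bar u\|\le2$, the uniform error at the end of the exploration is at most

$$\delta+4\delta\sqrt{k+1}/\epsilon+4k\delta+(2k+2)\delta\le10(k+1)\delta/\epsilon\le\eta/2 .$$

This justifies the reset in step 5. ∎

*Proof of Theorem 2(a).* Take $\eta=\theta/4$ and $C=160^2$. Hold each input of step 3 for $r_0$ steps and each input of step 4 for $r_1$ steps, and average the readings, where

$$r_0=\lceil CmR^2\Lambda/(\epsilon\theta)^2\rceil,\qquad r_1=\lceil CkR^2\Lambda/(\epsilon\theta)^2\rceil .$$

An exploration lasts $W=2r_0+2kr_1\le2C\Lambda k_R/\epsilon^2$ steps. With $c_0=1/(256C)$, we have $WLT_s\le\epsilon\theta/128$, so the safety argument above still applies.

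Explorations are at least $\theta/(16L)$ apart, and each uses at most $3m$ scalar averages. By a union bound, with probability at least $1-\rho$, every average of $r$ noise terms used up to time $T$ has magnitude at most $R\sqrt{2\Lambda/r}$.

On this event, noise contributes at most $4\theta/\sqrt C$ to the error of $\hat\psi_{\rm new}$. Drift within a pair of length $2r$ contributes at most $4rLT_s/\epsilon$, and therefore at most $2WLT_s/\epsilon$ over all pairs. The analogue of (7) contributes at most $WLT_s$. The baseline $y$ has error at most $2\theta/\sqrt C+WLT_s$. Including the drift until the end of the exploration, the uniform error is at most

$$10\theta/\sqrt C+8WLT_s/\epsilon\le\theta/8=\eta/2 .\qquad∎$$

### A.2 Lower Bounds for One Barrier

Both bounds use the same systems. Choose a coordinate $*$. In the non-collocated case it is unactuated and $n=m+1$. Otherwise $n=m$, and $*$ is a measured actuator if one exists. Choose a set $I$ of $d\ge1$ actuators other than $*$, and a unit vector $z$ supported on $I$. Set

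$$t^*=12\theta/L,\qquad \tau(t)=\min\{1,t/t^*\},\qquad\lambda=L/(72\theta).$$

Let $M^{-1}$ have diagonal entry $\theta/2$ at $*$ and $64\theta$ elsewhere. Its only off-diagonal entries form the block $4\theta\tau z$ between $*$ and $I$. It is positive definite because $32\theta^2>16\theta^2$. Choose the force $b$ such that

$$\ddot q=\big(\theta(1-2\tau)-\lambda\dot q_*\big)e_*+M^{-1}Eu .$$

The system starts at rest, with $h=\dot q_*$ and $\alpha(h)=\lambda h$. Writing $u_*=0$ when $*$ is unactuated, we obtain

$$c(t,u)=\theta(1-2\tau)+4\theta\tau\,z^\top u+\theta u_*/2 .$$

The input $z/2$ has margin $\theta$, so Assumption 3 holds. Moreover, $|c|\le6\theta$ gives $|\lambda\dot q_*|\le6\theta$ and $|\ddot q_*|\le12\theta$. Thus $c$ and $a$ change at rate at most $10\theta/t^*+12\theta\lambda=L$. The initial function $c(0,\cdot)$ does not depend on $z$.

Let $j=\lfloor t^*/T_s\rfloor$. The CBF condition at time $t^*$ requires

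$$z^\top u_j\ge1/8.\tag{8}$$

We draw $z$ at random and condition on the controller's random seed. A lower bound on the average failure probability then holds for some fixed $z$.

*Proof of Theorem 1(b).* Let $I$ contain the blind actuators other than $*$. If $k=0$, let it be any one actuator other than $*$. Draw $z$ uniformly from the sphere.

If $j=0$, then $u_j$ is independent of $z$, and (8) holds with probability at most $1/2$.

If $j\ge1$, then $j\le12(k+1)/10^4$. In particular, $k$ is large and $d\ge(k+1)/2$. All observations before $t_j$ are determined by $z^\top u_0,\dots,z^\top u_{j-1}$. This includes the full state in the non-collocated case.

Orthonormalize the $I$-components of $u_0,\dots,u_j$ in order. Given the coordinates of $z$ already revealed, its remaining component is uniform on a sphere in the orthogonal complement. Its coordinates in this adaptive basis therefore have the same law as in a fixed basis. It follows that $\mathbb E(z^\top u_j)^2\le(j+1)/d$. By Markov's inequality, (8) holds with probability at most

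$$64(j+1)/d\le3072/10^4<1/2 .\qquad∎$$

*Proof of Theorem 2(b).* One of the terms $1+k$, $mR^2/\theta^2$, and $k^2R^2/\theta^2$ is at least $k_R/3$. The first case follows from Theorem 1(b), because a controller with exact labels can simulate the noise.

For the other cases, draw $z$ uniformly from $\{\pm d^{-1/2}\}^I$. Fix the input history and flip $z_i$. This has three effects on the means of the readings.

- The $l$-th CBF label changes by at most $\Delta_l=8\theta|u_{l,i}|/\sqrt d$.
- The sequence $\ddot q_*=c-\lambda\dot q_*$ changes by at most $2\|\Delta\|$ in Euclidean norm. Indeed, the change in $\lambda\dot q_*$ is bounded by a convolution of $\Delta$ with nonnegative weights of sum at most one.
- If actuator $i$ is not blind, each of its readings changes by at most $8\theta/\sqrt d$.

Let $D_i$ be the Kullback–Leibler divergence between the two laws of the first $j$ observations, averaged over $z$. The chain rule and $\|u_l\|\le1$ give

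$$\bar D:=\frac1d\sum_{i\in I}D_i\le\frac{j\theta^2}{R^2}\left(\frac{160}{d^2}+\frac{32}{d}\right).$$

The second term is absent if all actuators in $I$ are blind.

For the case $mR^2/\theta^2$, let $I$ contain all actuators other than $*$, so that $d\ge m/2$. For the case $k^2R^2/\theta^2$, we may assume $k\ge2$. Let $I$ contain the blind actuators other than $*$, so that $d\ge k/2$. Since $j\le12k_R/C_0$, both choices give $\bar D\le1/256$ for large $C_0$.

For two laws $P,Q$, Cauchy–Schwarz and $\int(\sqrt{dP}-\sqrt{dQ})^2\le\mathrm{KL}(P\|Q)$ give

$$|\mathbb E_PX-\mathbb E_QX|\le\sqrt{2(\mathbb E_PX^2+\mathbb E_QX^2)\,\mathrm{KL}(P\|Q)}.$$

Apply this to $X=u_{j,i}$ for each flip, and use Cauchy–Schwarz again:

$$\mathbb E\,z^\top u_j\le d^{-1/2}\sum_i\sqrt{\mathbb E u_{j,i}^2\;D_i}\le\sqrt{\bar D}\le1/16 .$$

If (8) fails with probability $\pi$, the left side is at least $(1-\pi)/8-\pi$. Hence $\pi\ge1/18$. ∎

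### A.3 Safety with Many Barriers

Throughout this subsection, the hypotheses of Theorem 3 hold. Fix an epoch and write $G=G(t_0)$. An attempt takes at most four steps, and a fallback iteration takes eight. The epoch therefore lasts at most $W=12N+1\le429B/\theta$ steps. By (6),

$$\delta/s+W\delta\le445B\delta/\theta\le\xi .\tag{9}$$

In particular, $\sigma\le\xi$, and each $c_i(\cdot,w)$ drifts by at most $\xi$ during the epoch.

**Lemma 2 (Probes).** *Every probe satisfies $\|g-Gd\|\le\xi$. If $\min_ic_i(t_0,u)\ge\theta/2$, all CBF expressions stay positive throughout the epoch.*

*Proof.* For a probe starting at time $t$, the measured difference is within $2\delta$ of $2sG(t)d$. Also, $\|G(t)-G\|\le W\delta$ and $\|d\|\le1$. The first claim follows from (9).

Every applied input lies in $\mathcal U$ and within $2s$ of $u$, and $\|\psi_i\|\le B$. Its margin is thus at least $\theta/2-\theta/8-\xi>0$. ∎

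Define $\tilde c_i(w)=y_i+v_i^\top G(w-u)$. By Lemma 1, $|\tilde c_i(w)-c_i(t_0,w)|\le\sigma$.

**Lemma 3 (Certificates).** *If the forward probe of a solution $w$ of (3) passes, then $\min_ic_i(t_0,w)\ge3\theta/4-11\xi$. If the reciprocal probe of an attempt passes, then $\min_ic_i(t_0,w')<\theta$ for every $w'\in\mathcal O$.*

*Proof.* A passed probe gives $\|(G-\hat G)d\|\le5\xi$. For $d=(w-u)/2$, this implies $|\tilde c_i(w)-\hat c_i(w)|\le10\xi$, which proves the first claim.

For $d=\sum_i\mu_iv_i$, symmetry of $G-\hat G$ gives

$$\Big|\sum_i\mu_i\big(\tilde c_i(w')-\hat c_i(w')\big)\Big|=\big|(w'-u)^\top(G-\hat G)d\big|\le10\xi$$

for every $w'\in\mathcal U$. By (4), $\min_ic_i(t_0,w')\le3\theta/4+11\xi<\theta$ on $\mathcal O$. ∎

**Lemma 4 (Fallback).** *The input $\bar w$ accepted in step 3 satisfies $\min_ic_i(t_0,\bar w)\ge7\theta/8-15\xi$.*

*Proof.* Let $\Phi(w,v)=\chi(v)+v^\top G(w-u)$, so that $\min_{v\in\mathcal V}\Phi(w,v)=\min_i\tilde c_i(w)$. The set $\mathcal Z$ has diameter at most $\sqrt8$, the map $F$ is $B$-Lipschitz, and Lemma 2 gives $\|\hat F-F\|\le\sqrt5\,\xi$.

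For every $x=(w,v)\in\mathcal Z$, the optimality conditions of (5) give

$$\begin{aligned}\langle\hat F(z'),z^+-x\rangle+\chi(z^+)-\chi(x)&\le\tfrac B2\big(\|x-z\|^2-\|x-z^+\|^2-\|z^+-z\|^2\big),\\ \langle\hat F(z),z'-z^+\rangle+\chi(z')-\chi(z^+)&\le\tfrac B2\big(\|z^+-z\|^2-\|z^+-z'\|^2-\|z'-z\|^2\big).\end{aligned}$$

Add these inequalities and replace $\hat F$ by $F$, at a cost of at most $2\sqrt{40}\,\xi\le13\xi$. The cross term $\langle F(z')-F(z),z'-z^+\rangle$ is at most $\frac B2(\|z'-z\|^2+\|z'-z^+\|^2)$. With $z'=(w',v')$, we obtain

$$\begin{aligned}\Phi(w,v')-\Phi(w',v)&=\langle F(z'),z'-x\rangle+\chi(z')-\chi(x)\\&\le\tfrac B2\big(\|x-z\|^2-\|x-z^+\|^2\big)+13\xi ,\end{aligned}$$

where the equality uses $G=G^\top$.

Take $w$ from Assumption 3 at time $t_0$, so that $\Phi(w,v')\ge\theta-\sigma$. Averaging over the $N$ iterations gives, for every $v\in\mathcal V$,

$$\Phi(\bar w,v)\ge\theta-\sigma-4B/N-13\xi .$$

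Now use $4B/N\le\theta/8$, and pass from $\tilde c_i$ to $c_i$. ∎

*Proof of Theorem 3.* If (3) is infeasible, then $\mathcal O=\mathcal U$ contains an input with margin $\theta$. By Lemma 3, the reciprocal probe triggers. The algorithm is therefore well defined.

Suppose an epoch starts with an anchor of margin at least $\theta/2$. By Lemma 2, no violation occurs during it. By Lemmas 3 and 4, the margin of the accepted input at the end of the epoch is at least

$$\min\{3\theta/4-12\xi,\ 7\theta/8-16\xi\}\ge\theta/2 .$$

Induction over the epochs completes the proof. ∎

### A.4 Sample Complexity and Conservatism

*Proof of Theorem 5.* Let $V$ be the sum of the squared kernel norms of the entries of $\Theta^*-\Theta$. Initially $V=H^2$. At a trigger, the symmetric matrix $G-\hat G$ satisfies $\|(G-\hat G)d-r\|\le\xi$. By the reproducing property, update (2) changes $V$ by at most

$$-2r^\top(G-\hat G)d+\|r\|^2\|d\|^2\le-\|r\|^2+2\xi\|r\|<-8\xi^2,$$

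since $\|r\|>4\xi$. There are thus at most $H^2/(8\xi^2)=512H^2/\theta^2$ triggers.

An epoch with $l$ triggers, $1\le l<N$, lasts at most $1+4(l+1)\le13l$ steps. An epoch with $N$ triggers lasts at most $13N$ steps. This proves (a).

For (b), either $\mathcal O$ is empty, or Lemma 3 shows that it contains no input with margin $\theta$. ∎

### A.5 Lower Bound for Many Barriers

The hard system hides a long chain $e,Qe,Q^2e,\dots$ in its inertia. We first show that few queries cannot traverse this chain.

**Lemma 5 (Queries to a Random Orthogonal Matrix).** *Let $1\le J\le K$, $\zeta=1/(24(K+1)^2)$, and $d\ge2\cdot10^6K^7$. Let $Q$ be Haar distributed on $O(d)$, and fix a unit vector $e$. An adaptive algorithm requests at most $J$ products with $Q$ or $Q^\top$. Let $D$ be spanned by the arguments of its $Q$-queries and the answers to its $Q^\top$-queries.*

*(a) With probability at least $9/10$, all $x\in D$ and $x_0\in\mathbb R$ satisfy*

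$$|x_0|\le\sqrt{8(J+1)}\,\big(\|(I-Q)x-x_0e\|+\zeta\|x\|\big).$$

*(b) With probability at least $9/10$, the Gram matrix of $e,Qe,\dots,Q^Ke$ has norm at most $2$.*

*Proof.* Let $P$ be the orthogonal projector onto $D$. We first construct a matrix $S$ such that, with probability at least $9/10$,

$$S^{J+1}=0,\qquad e^\top S^le=0\ \ (l\ge1),\qquad\|S-QP\|\le\zeta .\tag{10}$$

By subtracting known components and dropping redundant queries, we may assume that each query $x$ is a unit vector. It is orthogonal to the current $D$ for a $Q$-query, and to $QD$ for a $Q^\top$-query. Given the past, $Q$ is a uniformly distributed isometry from $D^\perp$ to $(QD)^\perp$. The answer $g$ is therefore uniform on the unit sphere of a subspace of dimension at least $d-K$. The query adds $gx^\top$ to $QP$ in the first case, and $xg^\top$ in the second.

Let $Y$ be spanned by $e$, $x$, and all earlier queries and answers, so that $\dim Y\le2K$. Let $\tilde g$ be the component of $g$ orthogonal to $Y$. Starting from $S=0$, add $\tilde gx^\top$ or $x\tilde g^\top$ to $S$, respectively. Since $\mathbb E\|g-\tilde g\|^2\le2K/(d-K)$, the final matrices satisfy

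$$\mathbb E\|S-QP\|\le K\sqrt{2K/(d-K)}\le\zeta/10 .$$

Markov's inequality gives the norm bound in (10).

Before each query, the row and column spaces of $S$ lie in $Y$. For $S_+=S+\tilde gx^\top$ we thus have $S_+\tilde g=0$, and hence $S_+^{l+1}=S_+S^l$. Moreover, $e^\top S_+=e^\top S$. So the nilpotency index grows by at most one, and the identities $e^\top S^le=0$ persist. The other type of query follows by transposition. This proves (10).

**Part (a).** Set $Z=(I-S)^{-1}=\sum_{l=0}^JS^l$. Then $\|Z\|\le2(J+1)$ and $e^\top Ze=1$. For any vector $b$,

$$\|(I-P)Zb\|^2=\|Zb\|^2-\|QPZb\|^2,\qquad \|Zb\|^2-\|SZb\|^2=2b^\top Zb-\|b\|^2 .$$

These two quantities differ by at most $3\zeta\|Zb\|^2\le\|b\|^2/2$. Consequently,

$$\|(I-P)Ze\|^2\ge\tfrac12,\qquad\|(I-P)Zb\|^2\le4(J+1)\|b\|^2 .$$

For $x\in D$, take $b=(I-S)x-x_0e$. Then $x=x_0Ze+Zb$ and $(I-P)x=0$, so $x_0^2\le8(J+1)\|b\|^2$. Finally, $\|b\|\le\|(I-Q)x-x_0e\|+\zeta\|x\|$.

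**Part (b).** Apply (10) to the algorithm that queries $Q$ at $e,\dots,Q^{K-1}e$. For $1\le l\le K$,

$$|e^\top Q^le|=|e^\top((QP)^l-S^l)e|\le2K\zeta .$$

Each absolute row sum of the Gram matrix is therefore at most $1+2K^2\zeta\le2$. ∎

*Proof of Theorem 4.* Write $m=2d+2$, adding one decoupled coordinate if $m$ is odd. Set

$$\beta=B/8,\qquad K=\lceil\beta/\theta\rceil,\qquad \omega=\frac1{4\sqrt K},\qquad\gamma=\frac{4\theta}{\beta\omega}.$$

For large $C_0$, we have $K\le2\beta/\theta$, $\gamma\le1$, and $d\ge2\cdot10^6K^7$.

**The system.** Draw $Q$ as in Lemma 5, and define a linear map on $\mathbb R\times\mathbb R^d$ by

$$A(x_0,x)=\big(\gamma x_0,\ (I-Q)x-x_0e\big).$$

It satisfies $\|A\|^2\le6$. Split inputs as $u=(u',u'')$, with both blocks in $\mathbb R^{1+d}$, and put

$$M^{-1}=G=\beta\begin{bmatrix}I\\A\end{bmatrix}\begin{bmatrix}I&A^\top\end{bmatrix}+\theta I .$$

This matrix is symmetric positive definite, and $\|G\|\le7\beta+\theta\le B$.

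For $y\in\mathbb R^m$, denote its second block by $(y_\circ,y_\bullet)\in\mathbb R\times\mathbb R^d$. Let $t^*=8\theta/L$, $\tau=\min\{1,t/t^*\}$, and $\lambda=L/(8B)$. The system starts at rest and follows

$$\ddot q=-\lambda\dot q-4\theta\tau e_\circ+Gu .$$

The barriers are $h_\circ=\dot q_\circ+\theta/\lambda$ and $h_\nu=2\theta/\lambda-\nu^\top\dot q_\bullet$. Here $\nu$ ranges over a fixed $1/2$-net of the unit sphere with at most $5^d$ points. With $\alpha_i(h)=\lambda h$,

$$c_\circ=(Gu)_\circ+\theta-4\theta\tau,\qquad c_\nu=2\theta-\nu^\top(Gu)_\bullet .$$

Since $\|\ddot q\|\le2(B+4\theta)\le4B$, Assumption 1 holds with constant $4\theta/t^*+4B\lambda=L$. The input $0$ has margin $\theta$ at time zero.

**Feasibility.** Let $x=\omega\sum_{l=0}^{K-1}(1-l/K)Q^le$. Then

$$(I-Q)x-\omega e=-\frac\omega K\sum_{l=1}^KQ^le .$$

On the event of Lemma 5(b), this vector has norm at most $1/(2K)$, and $\|(\omega,x)\|^2\le3K\omega^2<1/4$. The input $u'=\tau(\omega,x)$, $u''=0$ gives $c_\circ=\theta$ and $c_\nu\ge\theta$. Assumption 3 therefore holds with $\epsilon=1/2$.

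**Impossibility.** Let $j=\lfloor t^*/T_s\rfloor$. The labels and the state depend on $Q$ only through the products $Gu_l$. Each such product requires one $Q^\top$-query and one $Q$-query. Simulating the controller up to and including $Gu_j$ thus takes at most $J=2(j+1)$ queries. The hypotheses give

$$J+1\le\frac{16B}{C_0\theta}+3\le\frac{152K}{C_0}.$$

Now write $(x_0,x)=u_j'+A^\top u_j''$. Then $x\in D$ and $\|x\|\le3$. Suppose all CBF conditions hold at $t^*$. From $c_\circ\ge0$ we get $\beta\gamma x_0\ge2\theta$, that is, $x_0\ge1/(8\sqrt K)$. The conditions $c_\nu\ge0$ imply $\|(Gu_j)_\bullet\|\le4\theta$, and hence

$$\|(I-Q)x-x_0e\|\le5\theta/\beta\le10/K .$$

On the event of Lemma 5(a), it follows that

$$\frac1{8\sqrt K}\le\sqrt{8(J+1)}\;\frac{11}K,\qquad\text{so}\qquad J+1\ge\frac K{61952}.$$

This contradicts the bound on $J+1$ when $C_0\ge10^7$.

With probability at least $4/5$ over $Q$ and the controller's randomness, both events of Lemma 5 occur. The system is then admissible and a CBF condition is violated. Hence some fixed admissible $Q$ produces a violation with probability at least $4/5$. ∎
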